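# Minimax Quickest Change Detection with an Energy Harvesting Sensor of Arbitrary Battery Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-Bayesian quickest change detection by a sensor that pays for each sample with randomly harvested energy. Dey analysed the CUSUM test that samples whenever the battery allows. We make those asymptotics explicit, and correct the delay formula when the mean harvest $\bar H$ is at least the sampling cost $E_s$. We then determine the minimax delay over all sampling and stopping rules, under both Pollak's and Lorden's criteria, up to an additive constant that is uniform in the false alarm level, the battery capacity and the initial charge. The optimum is attained by a CUSUM test whose reflecting barrier rises as the battery drains, and its run-length to a false alarm is asymptotically exponential. With unlimited storage and $\bar H<E_s$, it is asymptotically faster than the earlier test by the factor $E_s/\bar H$. As the capacity grows, the minimax delay undergoes a phase transition with an explicit Gaussian window.

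## I. Introduction

A sensor that monitors a bridge, a pipeline or a remote plant must often live on ambient energy. It should report a change in the distribution of its measurements quickly, while keeping the average run-length to a false alarm above a level $\gamma$. With a permanent power supply, the least possible worst-case delay is $n+O(1)$, where $n=(\log\gamma)/I$ and $I$ is the Kullback–Leibler divergence. The CUSUM test attains this value [2]. Dey [1] considered an energy harvesting sensor with unlimited storage that runs the CUSUM test *greedily*, taking every sample it can afford. That work gives expansions for the delay and an exponential limit for the false alarm time. When $\rho=\bar H/E_s<1$, the delay of the greedy test is asymptotic to $n/\rho$.

In this paper, we first sharpen that analysis (Theorems 1 and 2) and then solve the underlying minimax problem up to a bounded term. Our main result, Theorem 3, says that the optimal delay is the time a *fully charged* sensor needs to collect log-likelihood ratio $\log\gamma$, plus $O(1)$. This holds uniformly in the capacity $C$, even if the battery starts empty, and requires no moment or density assumption on the harvest. For $\rho<1$, finite third moments and $C\ge\varepsilon n$ (in units of $E_s$), Theorem 4 evaluates the optimal delay as
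$$n+\frac1\rho\,E\big[(1-\rho)n-C+\sigma\sqrt n\,G\big]^++O(1),$$
where $G$ is standard normal and $\sigma$ is explicit. In the model of [1], the delay therefore falls from $n/\rho$ to $n+O(1)$.

The closest optimality result is due to Geng and Lai [3]. For a fixed battery and integer harvests, they proved that the greedy test is optimal within a factor $1+o(1)$. Bayesian and quantized variants appear in [4], [5]. Sampling in bursts separated by rests is known from [6], [7], where only an average sampling rate is constrained and no battery can run out. Our test combines such rests with a head start in the sense of [8], which we tie to the energy already spent. Our lower bound averages over change points as in [9]. Like [10], it separates the wait for the first sample from the time spent collecting evidence; the bound in [10] concerns an average budget and has a $\log\log\gamma$ remainder. We are not aware of earlier bounds that are sharp to a constant uniformly in the capacity.

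## II. Change Detection under an Energy Harvesting Constraint

### A. Background and notation

The observations $X_1,X_2,\dots$ are independent, with density $f_0$ up to an unknown slot $\nu$ and density $f_1\ll f_0$ afterwards. Their law is $P_\nu$. Thus all observations follow $f_1$ under $P_0$, and $f_0$ under $P_\infty$. Put $Z_k=\log(f_1(X_k)/f_0(X_k))$ and assume
$$I=E_0Z_1>0,\qquad \sigma_1^2=\operatorname{Var}_0Z_1<\infty .$$
Let $\theta=E_\infty e^{Z_1/2}<1$, $S_j=Z_1+\dots+Z_j$ and $N(x)=\inf\{j\ge1:S_j\ge x\}$. We use three standard facts about random walks [2], [11].

- **(R1)** For $x\ge0$, we have $0\le IE_0N(x)-x=E_0[S_{N(x)}-x]\le E_0Z_1^2/I$.
- **(R2)** A walk with negative drift has an integrable maximum if the positive part of its increments is square integrable.
- **(R3)** For $a<I$, we have $\sum_jP_0(S_j<aj)<\infty$.

### B. Sampling from a battery

Energy is measured in units of $E_s$. The harvests $H_k\ge0$ are i.i.d. with mean $\rho>0$, independent of the observations. The battery has capacity $C\in[1,\infty]$ and finite initial charge $B_1=b\le C$. It evolves as
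$$B_{k+1}=\min\{C,\;B_k-\xi_k+H_k\},\qquad \xi_k\in\{0,1\},\quad \xi_k\le B_k, \tag{1}$$
where $\xi_k=1$ means that $X_k$ is sampled. A slot is *greedy* if $\xi_k=1_{\{B_k\ge1\}}$.

Let $\mathcal F_k$ be generated by the harvests and samples through slot $k$, together with any independent randomization. A *procedure* consists of $\mathcal F_{k-1}$-measurable decisions $\xi_k$ obeying (1) and a stopping time $T\ge1$. Its Pollak and Lorden delays are
$$\mathrm{SADD}=\sup_\nu E_\nu[T-\nu\mid T>\nu],\qquad \mathrm{WADD}=\sup_\nu\operatorname{ess\,sup}E_\nu[(T-\nu)^+\mid\mathcal F_\nu].$$
Their infima subject to $E_\infty T\ge\gamma$ are denoted by $V_S(\gamma,C)\le V_W(\gamma,C)$.

Write $\tilde H_k=\min(H_k,1)$, fix $p\in(0,1)$ with $E\tilde H_1\ge p$, and put $\lambda=1+2/p$. The letter $K$ denotes positive constants that may change from line to line. In Sections II and IV they depend only on $f_0,f_1,p$.

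Let $t_j(b)$ be the slot of the $j$th sample when every slot is greedy, with $t_0=0$. Part (a) below is the familiar optimality of a greedy token bucket [12].

**Lemma 1.** *Let $b'\le b$, and use the same harvests and capacity for all schedules.*

*(a) A feasible schedule started from $b'$ takes its $j$th sample no earlier than $t_j(b)$.*

*(b) If it is greedy in all but at most $i$ slots, it takes that sample no later than $t_{j+i+\lceil b-b'\rceil}(b)$.*

*(c) From any charge, the greedy wait for the next sample has mean at most $\lambda$ and second moment at most $K$.*

*Proof.* Let $M_k=\xi_1+\dots+\xi_k$ and $A_k=B_k+M_{k-1}$. Then
$$M_k\le\min\{M_{k-1}+1,\lfloor A_k\rfloor\},\qquad A_{k+1}=\min\{A_k+H_k,\;C+M_k\}, \tag{2}$$
with equality in greedy slots. The right sides are monotone, so (a) follows by induction.

They also commute with adding the same integer to $A$ and $M$. Add $\lceil b-b'\rceil$ initially, and one more at each non-greedy slot. By induction the shifted pair dominates the greedy pair started from $b$, which proves (b).

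For (c), a sample is taken at the latest one slot after the sum of the $\tilde H_k$ reaches 1. Wald's identity bounds the mean. The tail is geometric because $P(\tilde H_1\ge p/2)\ge p/2$. ∎

In particular,
$$0\le Et_j(b')-Et_j(b)\le\lambda\lceil b-b'\rceil . \tag{3}$$

The decision $\xi_k$ is made before $X_k$ and $H_k$ are seen. Consequently, given the past and all harvests, successive post-change samples are i.i.d. with density $f_1$. The same holds with $f_0$ under $P_\infty$. Likewise, the harvests in successive sampling slots are i.i.d. copies of $H_1$.

Put $\phi(j)=Et_j(C)$, with $\phi(j)=j$ when $C=\infty$. Our benchmark is
$$\mathcal D(h,C)=E_0\,\phi(N(h)),$$
the mean time a fully charged greedy sensor needs to collect log-likelihood ratio $h$. The increments of $\phi$ lie in $[1,\lambda]$, so (R1) gives
$$\mathcal D(h+x,C)\le\mathcal D(h,C)+K(1+x),\qquad h,x\ge0. \tag{4}$$

## III. Performance Analysis of the Greedy CUSUM Test

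In this section $C=\infty$, the charge $b$ is fixed and $\rho<\infty$, as in [1]. Let $\tau$ be the number of samples the CUSUM statistic needs to reach $h$. The greedy test stops at $\hat\tau=t_\tau$, where $t_j=t_j(b)$. Under $P_0$ and $P_\infty$, $\tau$ has its classical law and is independent of $(t_j)$. This time change was used for Bernoulli harvests in [3].

Here $A_k=b+H_1+\dots+H_{k-1}$, and (2) has the solution
$$M_k=\min\Big\{k,\ \min_{1\le u\le k}(\lfloor A_u\rfloor+k-u)\Big\}. \tag{5}$$

### A. Average detection delay

Assume that $H_1$ is non-arithmetic with finite variance $\sigma_H^2$. By (5), the number of idle slots through $k$ is $Q_k=\max_{u\le k}\lceil u-A_u\rceil^+$. Moreover, $t_j=j+Q_{t_j}$.

*The case $\rho>1$.* By (R2), $EQ_\infty<\infty$. Monotone convergence gives $Et_j=j+EQ_\infty+o(1)$.

*The case $\rho=1$.* Here $Q_k$ is within a constant of the running maximum of a centred walk. The invariance principle and Doob's $L^2$ inequality give $EQ_k\sim\sigma_H\sqrt{2k/\pi}$. For every $\varepsilon>0$,
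$$EQ_j\le E(t_j-j)=\sum_{x\ge0}P(Q_{j+x}>x)\le EQ_{\lfloor(1+\varepsilon)j\rfloor}+o(1).$$
Indeed, the increments $1-H_k$ are bounded above, so the terms with $x>\varepsilon j$ decay exponentially in $x$ by the maximal Chernoff inequality. Hence $Et_j-j\sim\sigma_H\sqrt{2j/\pi}$.

*The case $\rho<1$.* Put $U_{k,i}=\max_{0\le l\le i}\sum_{u=k-l}^{k-1}(H_u-1)$, so that $M_k=\min\{k,\lfloor A_k-U_{k,k-1}\rfloor\}$. We have $Et_j=\sum_{k\ge0}P(M_k<j)$. Dropping the minimum with $k$ changes this sum by at most $jP(A_j\ge j)$, which tends to zero because the variance is finite. Thus
$$Et_j=1+\sum_{k\ge1}P(A_k<j)+\sum_{i\ge1}\sum_{k>i}P(j+U_{k,i-1}\le A_k<j+U_{k,i})+o(1).$$
By the renewal theorem, the first sum is $(j-b)/\rho+EH_1^2/(2\rho^2)+o(1)$.

For the double sum, fix $i$ and condition on the last $i$ harvests, whose law does not depend on $k$. The sum over $k$ becomes the renewal measure of an interval of length $\Delta_i=U_{k,i}-U_{k,i-1}$. By Blackwell's theorem it tends to $\Delta_i/\rho$.

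It is also at most $K(1+\Delta_i)1_{\{\Delta_i>0\}}$. These bounds have summable means, by (R2) and because the number of ascending ladder epochs is geometric. Dominated convergence shows that the double sum tends to $\bar U/\rho$, where
$$\bar U=E\sup_{k\ge0}\sum_{u\le k}(H_u-1).$$

Finally, we average over $j=\tau$, using $\tau/h\to1/I$ in probability and $E_0\tau=O(h)$. This proves the following.

**Theorem 1.** *If $H_1$ is non-arithmetic with finite variance, then as $h\to\infty$,*
$$E_0\hat\tau=\begin{cases}E_0\tau+EQ_\infty+o(1),&\rho>1,\\[2pt] E_0\tau+(1+o(1))\,\sigma_H\sqrt{2h/(\pi I)},&\rho=1,\\[2pt] \dfrac{E_0\tau-b+\bar U}{\rho}+1+\dfrac{EH_1^2}{2\rho^2}+o(1),&\rho<1.\end{cases}$$

*Remark.* Theorem 1 of [1] asserts $E_0\hat\tau=E_0\tau+o(1)$ for all $\rho\ge1$. For a fixed initial charge, it needs the corrections above, and the correction at $\rho=1$ is unbounded.

### B. Asymptotic distribution of the time to a false alarm

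Suppose $Z_1$ is non-arithmetic and integrable under $P_\infty$, and let $\zeta=\lim_{x\to\infty}E_0e^{-(S_{N(x)}-x)}$. Under $P_\infty$, the law of $e^{-h}\tau$ converges to the exponential law of rate $I\zeta^2$, and the means converge [13], [14].

By (5) and the strong law, $t_j/j\to1/\min(1,\rho)$ almost surely. Lemma 1(c) bounds $t_j/j$ in $L^2$, so the convergence also holds in mean. Independence of $\tau$ and $(t_j)$ now gives the next result.

**Theorem 2.** *Under these conditions, for any harvest law with finite positive mean, put $\beta_\rho=\min(1,\rho)I\zeta^2$. As $h\to\infty$,*
$$P_\infty(e^{-h}\hat\tau>x)\to e^{-\beta_\rho x}\quad(x>0),\qquad E_\infty\hat\tau\sim e^h/\beta_\rho .$$

Thus the exponent in Theorem 3 of [1] depends on the harvest only through its mean.

## IV. Performance Analysis with Optimal Energy Management

We now allow every capacity, initial charge and procedure. Only the assumptions of Section II are in force.

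### A. A lower bound for all procedures

Let $E_\infty T\ge\gamma>1$ and $h=\log\gamma$. Truncating $T$ does not increase SADD, so we may assume that $T$ is bounded and $\Gamma=E_\infty T\ge\gamma/2$. For the analysis, let the sensor continue greedily after $T$.

Define a probability measure on change points and sample paths by
$$\bar E[\,\cdot\,]=\Gamma^{-1}\sum_{\nu\ge0}E_\nu[\,\cdot\,;T>\nu].$$
Then $\bar E(T-\nu)\le\mathrm{SADD}$. The likelihood ratio of $P_\nu$ to $P_\infty$ on $\mathcal F_k$ is $\Lambda_{\nu,k}=\exp\sum_{i=\nu+1}^k\xi_iZ_i$. Put $R_k=\sum_{\nu<k}\Lambda_{\nu,k}$ and $Y_k=1+R_{k-1}$, so that $Y_1=1$ and $R_k=Y_ke^{\xi_kZ_k}$.

*Step 1: the evidence missing at the alarm.* Changing measure gives $\bar E[1/R_T]\le1/\Gamma$. Hence $\bar E(h-\log R_T)^+\le\bar E[\gamma/R_T]\le2$. The recursion for $R_k$ gives
$$\log\frac{R_T}{\Lambda_{\nu,T}}=\log Y_{\nu+1}+\sum_{k=\nu+1}^{T-1}\log\Big(1+\frac1{R_k}\Big).$$
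Bound each summand by $1/R_k$ and change measure again. The sum has $\bar E$-mean at most $\Gamma^{-1}\sum_{k\ge1}P_\infty(T>k)\le1$. Therefore
$$\bar E(h-\log\Lambda_{\nu,T})^+\le3+\bar E\log Y_{\nu+1}. \tag{6}$$

*Step 2: a large statistic requires long waits.* Mark slot $T$ and every earlier sampling slot. Call the marked slots $k_1<k_2<\cdots$, and put $k_0=0$ and $g_i=k_i-k_{i-1}$. Let $s$ be the first marked slot after $\nu$, and let $w=\bar E(s-\nu)\ge1$. Since $\Lambda_{\nu,k}=1$ on $\{s>k\}$,
$$\Gamma w=E_\infty\sum_ig_i(g_i+1)/2 .$$

Next,
$$E_\infty\big[\sqrt{Y_{k+1}}\mid\mathcal F_{k-1}\big]\le1+\sqrt{Y_k}-(1-\theta)\xi_k\sqrt{Y_k}.$$
Summing over $k\le T$ yields
$$E_\infty\sqrt{Y_{T+1}}+(1-\theta)E_\infty\sum_{k\le T}\xi_k\sqrt{Y_k}\le2\Gamma .$$
If $\xi_T=0$, then $Y_T\le Y_{T+1}$. It follows that $E_\infty\sum_i\sqrt{Y_{k_i}}\le2\Gamma/(1-\theta)$.

For $k_{i-1}<k\le k_i$ we have $Y_k\le Y_{k_i}$. The Cauchy–Schwarz inequality therefore gives
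$$\bar EY_{\nu+1}^{1/4}\le\Gamma^{-1}E_\infty\sum_ig_iY_{k_i}^{1/4}\le2\sqrt{w/(1-\theta)}.$$
By Jensen's inequality and (6),
$$\bar E(h-\log\Lambda_{\nu,T})^+\le K+2\log w. \tag{7}$$

*Step 3: comparison with a full battery.* Let $\eta=\inf\{k>s:\log\Lambda_{s,k}\ge h\}$. Lemma 1(a) gives
$$E_\nu[\eta-s\mid\mathcal F_s]\ge\mathcal D(h,C).$$
Sampling is greedy after $T$, so Lemma 1(c) and (R1) give
$$E_\nu[(\eta-T)^+\mid\mathcal F_T]\le K\big(1+(h-\log\Lambda_{s,T})^+\big).$$
Here $\log\Lambda_{s,T}=\log\Lambda_{\nu,T}-\xi_sZ_s$, and $\bar E(\xi_sZ_s)^+\le E_0Z_1^+$.

Since $T-\nu\ge(s-\nu)+(\eta-s)-(\eta-T)^+$, inequality (7) yields
$$\mathrm{SADD}\ge\mathcal D(h,C)+w-K(1+\log w).$$
The function $w-K\log w$ is bounded below on $[1,\infty)$. Hence
$$V_S(\gamma,C)\ge\mathcal D(\log\gamma,C)-K. \tag{8}$$

### B. A CUSUM test with a battery-dependent barrier

To match (8) after every history, a test must compensate for energy spent before the change. We credit the statistic with slightly more than $I$ for each missing unit of energy. Short rests keep this credit from causing too many false alarms.

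Choose $0<a<I<\beta$, with $a$ and $\beta$ so close to $I$ that
$$m:=p+(1-p)e^\beta<e^a .$$
This is possible because the inequality holds at $a=\beta=I$. Convexity gives $(1-p)\beta\le\log m<I$, so we can choose $c$ with $(1-p)/I<c<1/\beta$. Put $L=\sum_{j\ge1}m^je^{-a(j-1)}<\infty$, and choose an integer $r\ge4/p$ with
$$L(1-p+pe^{-\beta})^r\le\tfrac12 .$$
These parameters depend only on $I$ and $p$.

For a threshold $h\ge1/c$, the sensor uses the working capacity $C^*=\min(C,ch)$. In the rest of this section, $B_k$ follows (1) with capacity $C^*$ and initial value $\min(b,C^*)$. It never exceeds the physical charge. Call $\delta_k=C^*-B_k$ the *deficit*.

**Sampling.** The sensor works in rounds. In each round it samples greedily until the sum of $Z_k-a$ over that round's samples is negative. It then rests for $r$ slots, which ends the round.

**Stopping.** Start from $W_0=0$. Leave $W$ unchanged in idle slots, and in sampling slots set
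$$W_k=\max\{W_{k-1},\,\beta\delta_k\}+Z_k. \tag{9}$$
The alarm is raised at $T_h=\inf\{k:W_k\ge h\}$.

For the analysis, both recursions continue after the alarm.

### C. Worst-case detection delay

Fix $\nu$ and any history up to $\nu$. The first sampling slot $s>\nu$ satisfies $E_\nu[s-\nu\mid\mathcal F_\nu]\le r+\lambda$. Condition on everything before slot $s$, put $d=\delta_s$, and let $S_j$ refer to the samples taken from slot $s$ on.

After $j$ such samples, $W\ge\beta d+S_j$. The alarm therefore comes by sample number $N'=N(h-\beta d)$, where $h-\beta d>0$.

A rest can follow sample $j$ only if $S_j<aj$, because the running sum of the current round is nonnegative just before slot $s$. So there are at most $\Pi=\#\{j:S_j<aj\}$ rests, and $E_0\Pi\le K$ by (R3).

By Lemma 1(b), the alarm comes no later than sample number
$$\mathcal N=N'+\lceil d\rceil+r\Pi$$
of a greedy sensor that is full at slot $s$. The variable $\mathcal N$ is independent of the harvests. The conditional delay is thus at most
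$$r+\lambda+\mathcal D(h,C^*)+\lambda E_0(\mathcal N-N(h))^+ .$$

To bound the last term, let $O=S_{N'}-(h-\beta d)$ and $U=\sup_{j\ge0}(S_{N'+j}-S_{N'}-\beta j)$. Then
$$h\le S_{N(h)}\le h-\beta d+O+\beta(N(h)-N')+U,$$
so $N'+d-N(h)\le(O+U)/\beta$. By (R1) and (R2), both $O$ and $U$ have mean at most $K$. Hence $\mathrm{WADD}\le\mathcal D(h,C^*)+K$.

It remains to replace $C^*$ by $C$ when $C^*=ch<C$. Bounded $h$ can be absorbed in $K$, so let $h$ be large. Choose $\varepsilon>0$ with $(1+\varepsilon)(1-p+\varepsilon)<cI$, and put $j_0=\lceil(1+\varepsilon)h/I\rceil$.

A full greedy sensor of capacity $ch$ samples in each of the first $j_0$ slots unless $\sum_{i\le j_0}(1-\tilde H_i)>ch-1$. By Hoeffding's inequality, this exception has probability at most $e^{-2\varepsilon^2j_0}$. Since $\|t_{j_0}\|_2\le Kj_0$, Cauchy–Schwarz gives $\phi(j_0)\le j_0+K$ for this capacity. As $\phi(j)-j$ is nondecreasing,
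$$\phi(j)\le j+K+\lambda(j-j_0)^+\quad\text{for all }j.$$
Also, $E_0(N(h)-j_0)^+\le\sum_{j\ge j_0}P_0(S_j<jI/(1+\varepsilon))\le K$ by (R3). Thus $\mathcal D(h,ch)\le E_0N(h)+K\le\mathcal D(h,C)+K$. In all cases,
$$\mathrm{WADD}(T_h)\le\mathcal D(h,C)+K. \tag{10}$$

### D. Asymptotic distribution of the time to a false alarm

We work under $P_\infty$. Consider a round that starts with deficit $d$ and contains $J$ samples. Markov's inequality gives $P_\infty(J\ge j)\le e^{-a(j-1)}$.

The deficit rises by at most $1-\tilde H_k$ in a sampling slot, and does not rise in an idle slot. The greedy sampling slots are determined by the harvests, and $J$ is independent of the harvests. Convexity gives $Ee^{\beta(1-\tilde H_1)}\le m$ and $Ee^{-\beta H_1}\le1-p+pe^{-\beta}$.

Let $d'$ be the deficit at the start of the next round. The definitions of $L$ and $r$ now give
$$E_\infty\sum_{k\text{ in the round}}\xi_ke^{\beta\delta_k}\le Le^{\beta d},\qquad E_\infty e^{\beta d'}\le1+\tfrac12e^{\beta d}. \tag{11}$$
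The starting deficit $d_i$ of round $i$ therefore satisfies $E_\infty e^{\beta d_i}\le2+2^{1-i}e^{\beta\delta_1}$.

An alarm by slot $t$ requires a sampling slot $k\le t$ with $\sup_l\Lambda_{k-1,l}\ge e^{h-\beta\delta_k}$. By the maximal inequality for nonnegative martingales, this has conditional probability at most $e^{\beta\delta_k-h}$. Summing over the first $t$ rounds gives
$$P_\infty(T_h\le t)\le2L(t+e^{\beta\delta_1})e^{-h}\le2Lte^{-h}+2Le^{-(1-\beta c)h}. \tag{12}$$
Take $h=\log(16L\gamma)$. For $\gamma\ge\gamma_0(f_0,f_1,p)$, we get $P_\infty(T_h\le2\gamma)\le1/2$, and hence $E_\infty T_h\ge\gamma$.

*Regeneration.* The pairs $(x,d)=(W^+,\delta)$ at the starts of rounds form a Markov chain. Unroll (9) over one round and bound the maximum of the exponentials by their sum. Optional stopping for $e^{S_j/2}$ and (11) give
$$E_\infty e^{x'/2}\le1+\theta e^{x/2}+Le^{\beta d}.$$
Thus $F(x,d)=e^{x/2}+4Le^{\beta d}$ satisfies the drift inequality
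$$E_\infty F(x',d')\le\max(\theta,\tfrac34)F(x,d)+1+4L .$$

Choose $\varepsilon>0$ with $P_\infty(Z_1\le-\varepsilon)>0$. Suppose that all harvests are at least $p/2$ and all samples have $Z_k\le-\varepsilon$. Then each round has one sample, and $d'\le(d-1)^+$ because $r\ge4/p$. Also $x'\le(\max(x,\beta d)-\varepsilon)^+$. So from any fixed sublevel set of $F$, the chain reaches $(0,0)$ within a bounded number of rounds, with probability bounded away from zero.

The drift inequality gives an exponential moment for the return time to a large sublevel set [15, Ch. 15]. By repeated trials, the number $\varrho$ of rounds until the next visit to $(0,0)$ satisfies
$$P_\infty(\varrho\ge i)\le KF(x,d)e^{-i/K}.$$
None of these constants involves $h$, $C$ or $b$.

By Lemma 1(c) and the tail bound on $J$, round lengths have conditional second moments at most $K$. Minkowski's inequality then bounds the $L^2$ norm of the number of slots until that visit by
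$$K\sum_iP_\infty(\varrho\ge i)^{1/2}\le K(1+\log F(x,d)).$$
The process therefore consists of an initial segment of mean length $O(h)$, followed by i.i.d. cycles whose lengths have bounded second moment. By (12) with $t=\lceil h^2\rceil$, the probability of an alarm in the initial segment tends to zero.

Let $\bar\ell$ be the mean cycle length and $q$ the probability of an alarm within a cycle. A long run of samples with $Z_k\ge I$ shows that $q>0$. Wald's identity and (12), applied from $(0,0)$, give $\bar\ell/q\ge e^h/K$, so $q\le Ke^{-h}$.

The index of the first cycle with an alarm is geometric with parameter $q$. By Cauchy–Schwarz, that cycle has mean length at most $Kq^{-1/2}$. Wald's identity now gives $E_\infty T_h\sim\bar\ell/q$. Kolmogorov's inequality for the cycle lengths shows that $qT_h/\bar\ell$ converges in law to a unit exponential.

Combining these conclusions with (4), (8) and (10) proves our main result. For $\gamma<\gamma_0$, we use the test designed for $\gamma_0$.

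**Theorem 3.** *Let $E\min(H_1,1)\ge p>0$. There is a constant $K=K(f_0,f_1,p)$ such that, for every $\gamma>1$, every capacity $C\in[1,\infty]$ and every initial charge,*
$$\mathcal D(\log\gamma,C)-K\;\le\; V_S(\gamma,C)\;\le\; V_W(\gamma,C)\;\le\;\mathcal D(\log\gamma,C)+K .$$
*For $\gamma\ge\gamma_0$, the test of Section IV-B with $h=\log(16L\gamma)$ meets the false alarm constraint and the upper bound. Moreover, uniformly in $C$ and $b$,*
$$P_\infty(T_h>xE_\infty T_h)\to e^{-x}\qquad(x>0,\ h\to\infty).$$

*Remark.* If the working battery starts full, (12) gives the stronger guarantee $P_\infty(T_h\le t)\le t/\gamma$ for every $t$. An empty start adds only $O(\gamma^{-(1-\beta c)})$ to this bound.

*Remark.* The greedy test with threshold $\log\gamma$ has average run-length at least $\gamma$. By (3), its Lorden delay is at most $\mathcal D(\log\gamma,C)+\lambda\lceil C\rceil$. For a fixed battery it is therefore optimal within an additive constant, which sharpens [3].

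## V. Dependence on the Battery Capacity

We now evaluate $\mathcal D(\log\gamma,C)$, with $n=(\log\gamma)/I$. Constants may depend on the harvest law, but not on $C$, $b$ or $\gamma$.

By Lemma 1(a), $\phi_0(j)=Et_j(0)$ is subadditive. The long-run greedy sampling rate $\pi_C$ is defined by $1/\pi_C=\lim_j\phi_0(j)/j$. We use the following consequence of Fekete's lemma: if $|u_{j+k}-u_j-u_k|\le K$ for all $j,k$, then $|u_j-j\lim_k u_k/k|\le K$.

### A. The case $\bar H>E_s$

Start from a full battery. The deficit after the $j$th sample is dominated by $j$ steps of the recursion $\delta\mapsto(\delta+1-H)^+$, so its mean is bounded by (R2). By (3), $|\phi(j+k)-\phi(j)-\phi(k)|\le K$. Hence $\phi(j)=j/\pi_C+O(1)$ and $\mathcal D(\log\gamma,C)=n/\pi_C+O(1)$.

### B. The case $\bar H<E_s$

Assume $EH_1^3<\infty$ and $E_0|Z_1|^3<\infty$.

*Starting empty.* Let $b_j=B_{t_j+1}$. Let $O_j$ be the last harvest in the idle period before sample $j$, or zero if there is no such period. Wald's identity gives $P(O_j>x)\le\lambda P(H_1>x)$. Also,
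$$b_j\le\max(b_{j-1},1+O_j)+H_{t_j}-1 .$$
Iterating, with $\varepsilon=(1-\rho)/2$, we obtain
$$b_j\le1+\sum_{i\le j}\big(O_i-\varepsilon(j-i+1)\big)^++\max_{i\le j}\sum_{l=i}^j(H_{t_l}-1+\varepsilon).$$
The right side has bounded mean, by $EH_1^2<\infty$ and (R2). By (3) and Fekete's lemma, uniformly in $C\le\infty$,
$$\phi_0(j)=j/\pi_C+O(1). \tag{13}$$

Wald's identity gives $\rho\phi_0(j)\ge j+Eb_j$, with equality when $C=\infty$. Thus $\pi_C\le\pi_\infty=\rho$. By (2), the capacity does not affect $t_j(0)$ when $j\le C$. Taking $j=\lfloor C\rfloor$ in (13) yields
$$0\le1/\pi_C-1/\rho\le K/C. \tag{14}$$

*Starting full.* Let $J_C$ be the number of samples before the first idle slot. The charge in that slot is below 1, so (3) and (13) give
$$\phi(j)=j+(1/\pi_C-1)E(j-J_C)^++O(1).$$

Put $\Sigma_k=\sum_{i\le k}(1-H_i)$. Then $J_C$ is the first $k$ with $\Sigma_k-\min_{0\le i\le k}\Sigma_i>C-1$. It is at most $J'=\inf\{k:\Sigma_k\ge C\}$. Wald's identity and (R2) give
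$$(1-\rho)E(J'-J_C)\le2-E\inf_{k\ge0}\Sigma_k<\infty .$$
Consequently,
$$\mathcal D(\log\gamma,C)=n+(1/\pi_C-1)\,E_0\big(N(\log\gamma)-J'\big)^++O(1). \tag{15}$$
The two passage times in (15) are independent. We approximate each in $L^1$.

**Lemma 2.** *Let a random walk have increments with mean $\mu>0$, variance $v^2$ and finite third absolute moment. Its first passage time $\tau_x$ to level $x\ge1$ can be coupled with a standard normal $G$ so that*
$$E\big|\tau_x-x/\mu-v\sqrt{x/\mu^3}\,G\big|\le K .$$

*Proof.* The case $v=0$ is trivial. Otherwise put $k_0=x/\mu$, $z_k=\mu(k-k_0)/(v\sqrt k)$ and $\bar z_k=\mu(k-k_0)/(v\sqrt{k_0})$. Let $p_k$ be the probability that the walk is at least $x$ at time $k$, and let $\Phi$ be the standard normal distribution function.

The sum $\sum_k|P(\tau_x\le k)-p_k|$ is the expected time spent below $x$ after $\tau_x$. It is at most the expected time the walk spends below zero, which is finite.

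The nonuniform Berry–Esseen inequality [16] states that
$$|p_k-\Phi(z_k)|\le Kk^{-1/2}(1+|z_k|)^{-3}.$$
For $k_0/2\le k\le2k_0$, the mean value theorem gives
$$|\Phi(z_k)-\Phi(\bar z_k)|\le Kk_0^{-1/2}\bar z_k^2e^{-\bar z_k^2/4}.$$
Both bounds have bounded sums over this range. Outside it, $z_k$ and $\bar z_k$ have the same sign and modulus at least $\sqrt k/K$, so both errors are $O(k^{-2})$.

The two distribution functions are therefore at bounded $L^1$ distance, and the quantile coupling proves the claim. ∎

Define
$$\sigma^2=\sigma_H^2+(1-\rho)^2\sigma_1^2/I^2,\qquad u=n-\frac C{1-\rho},\qquad v_0^2=\frac{n\sigma^2}{(1-\rho)^2}.$$
By Lemma 2, the expectation in (15) is $E(u+v_1G)^++O(1)$, where $v_1^2=v_0^2-u\sigma_H^2/(1-\rho)^2$.

The derivative of $E(u+vG)^+$ in $v$ is $\Phi'(u/v)$. With $\bar v=\max(v_0,v_1)$, replacing $v_1$ by $v_0$ therefore costs at most $K(|u|/\bar v)\Phi'(u/\bar v)\le K$. Together with Theorem 3 and (14), this proves the following.

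**Theorem 4.** *Let $V$ be either $V_S$ or $V_W$, and let $\gamma\ge e$. For every harvest law with $\rho>0$,*
$$V(\gamma,\infty)=n+O(1).$$
*The following hold uniformly in $C<\infty$ and in the initial charge. If $\rho>1$, then $V(\gamma,C)=n/\pi_C+O(1)$. If $\rho<1$, $EH_1^3<\infty$ and $E_0|Z_1|^3<\infty$, then*
$$V(\gamma,C)=n+\frac{1-\pi_C}{\pi_C(1-\rho)}\,E\big[(1-\rho)n-C+\sigma\sqrt n\,G\big]^++O(1). \tag{16}$$
*When $C\ge\varepsilon n$ for a fixed $\varepsilon>0$, the prefactor in (16) may be replaced by $1/\rho$.*

*Remark.* Suppose $\sigma>0$. At the critical capacity $C=(1-\rho)n$, the loss against a permanently powered sensor is $\rho^{-1}\sigma\sqrt{n/(2\pi)}+O(1)$. For $C=(1-\rho)n+x\sigma\sqrt{n\log n}$ with $x$ fixed, the loss is bounded if and only if $x\ge1$. This follows from $E(G-y)^+\sim\Phi'(y)/y^2$ as $y\to\infty$.

## VI. Numerical Results

We evaluate the formulas for the example of [1], a change from $\mathcal N(0,1)$ to $\mathcal N(0.5,1)$. No new simulations are reported.

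The false alarm exponent given in [1] for $\rho\ge1$ is $0.0699$. For $\rho=0.8,\ 0.6,\ 0.4$, Theorem 2 then predicts $0.0559,\ 0.0419,\ 0.0280$. The values reported in [1] are $0.0558,\ 0.0417,\ 0.0283$.

Next take exponential harvests with $\rho=0.4$, and $\log\gamma=10$. Then $n=80$, $\sigma^2=5.92$, and the critical capacity is 48 samples. The table shows (16) with prefactor $1/\rho$ and the bounded remainder omitted.

| Capacity $C$ | 20 | 48 | 70 | 100 |
|---|---|---|---|---|
| Leading terms of the minimax delay | 153 | 102 | 84 | 80 |

For comparison, the leading term for the greedy test with unlimited storage is $n/\rho=200$.

## VII. Conclusions

We determined the minimax detection delay of an energy harvesting sensor up to a constant that is uniform in the battery capacity. Greedy sampling attains it for a fixed battery, but with unlimited storage and $\bar H<E_s$ it loses the factor $E_s/\bar H$. A CUSUM test that credits the battery deficit to its statistic attains it at every capacity, and keeps an asymptotically exponential false alarm time. The exact value of the bounded term and the case of dependent harvests remain for future work.
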